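\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\Z}{\mathbf Z}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\uu}{\mathbf u}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal designs for Sparse Multivariate Functional Principal Components Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

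\begin{abstract}
We determine, up to logarithmic factors, how many noisy point evaluations are needed to estimate the first principal component of $D$ Gaussian $\alpha$-H\"older curves when only $s$ of them contribute to it. At fixed accuracy the answer is $Ds^{1+1/(2\alpha)}$ if the evaluations are planned in advance, and $Ds+s^{2+1/(2\alpha)}$ if they are chosen sequentially. The dependence between the curves is arbitrary, and no initial estimate is assumed. We then show that polynomial time costs at most $Ds^2$ additional evaluations, and at most $D\min(B,s^2)$ if the curves are independent across blocks of size $B$ given a few sparse factors. A matching lower bound for low-degree polynomials holds for every design planned in advance. In this sense, for general covariances, a planned design can remove the computational gap of sparse PCA exactly when $\alpha\le1/2$.
\end{abstract}

\section{Introduction}
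Let $\Z_1,\Z_2,\dots$ be independent copies of a centered process $\Z$ on $[0,1]$ with values in $\mathbb R^D$. We call the copies \emph{subjects} and their components \emph{curves}. An experiment consists of $N$ measurements
\begin{equation}\label{model}
Y_k=Z_{i_k,d_k}(t_k)+\sigma e_k,\qquad k=1,\dots,N,
\end{equation}
where the $e_k$ are independent standard Gaussian errors, independent of the subjects. The list of triples $(i_k,d_k,t_k)$ is the \emph{design}. A standard design in multivariate functional principal components analysis (MfPCA) is the common grid: $n$ subjects are measured on all curves at the same $p$ times, so that $N=npD$. When each value is an assay or a sensor reading, $N$ is the cost of the study, and it need not be spent on a grid. We ask how large $N$ must be in order to estimate the first eigenfunction $\f$ of the covariance operator, when $\f$ has at most $s$ nonzero components.

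\subsection{Motivation and model}
Our starting point is the work of Belhakem \cite{Bel} on the common grid. It gives a lower bound of order $s/n+sp^{-2\alpha}$ for the squared error. It also gives an upper bound of order $s/n+s^2p^{-2\alpha}$, up to logarithms, for a nonconvex LASSO estimator confined to a ball around the truth. The upper bound needs $p^\alpha\gtrsim D$ and, in the worst case, $n\gtrsim s^2$. Consistency thus costs more than $s^2D^{1+1/\alpha}$ measurements.

Two parts of this cost appear unavoidable. Discretization errors add up over the curves, so the grid must be refined as $s$ grows. Moreover, $n\gtrsim s^2$ is the computational barrier of sparse PCA \cite{BR,WBS,DKWB}. On a grid these two requirements multiply each other, and both are multiplied by $D$. We find out how much of this product is due to the problem and how much to the grid.

For a target error $\varepsilon$ and a H\"older constant $L$, put
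\begin{equation}\label{xm}
x=s/\varepsilon^2,\qquad m=1+(Lx)^{1/(2\alpha)},\qquad \kappa=\min(B,s^2).
\end{equation}
Here $B$ measures the dependence between curves, and $B=D$ means that nothing is assumed. Up to powers of $\log(D/\varepsilon)$, we obtain the following budgets.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & unlimited computation & polynomial time\\\hline
fixed design & $Dxm$ & $Dxm+D\kappa$\\
sequential design & $Dx+sxm$ & $Dx+sxm+D\kappa$
\end{tabular}
\end{center}
All four budgets are sufficient, and those of the first column are necessary. The term $D\kappa$ is necessary for every fixed design in the low-degree model. We do not prove that it is necessary for sequential designs. Thus the price of computation is added to the price of resolution, and a sequential design pays for resolution on about $s$ curves only.

The main tool for the upper bounds is to give each curve its own observation times. A polylogarithmic number of times per curve then preserves the leading principal \emph{score}, although it is far too small to resolve the eigenfunction. The computational lower bound rests on covariances in which weak random correlations hide the sparse component from any design that is too small.

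Earlier theory for functional PCA treats the design as given. Univariate minimax rates are in \cite{BPRR,Bou,YY}, and common and independent designs are compared for the mean in \cite{CY}. High-dimensional procedures are studied in \cite{HY,GLQW}. For vectors, sparse PCA with entries missing at random is studied in \cite{Lou,EvdG}, and \cite{KDM} samples entries with probabilities computed from the data matrix.

Three works are closer to our question. Castro, Lugosi and Savalle \cite{CLS} \emph{detect} an equicorrelated set of coordinates under a budget of entries, and show that measuring only some coordinates can help. Luo, Ma, Stephan and Zhu \cite{LMSZ} remove the computational barrier of tensor completion by a non-uniform design. Mardia, Verchand and Wein \cite{MVW} prove low-degree lower bounds for all non-adaptive query patterns in the planted clique problem, and we use their notion of hardness. To our knowledge, neither the budgets above nor the role of the dependence between coordinates were known.

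\subsection{Organization of the article}
Sections \ref{sec:def} and \ref{sec:class} introduce designs, scores and the class of processes. Section \ref{sec:low} states the statistical and computational lower bounds. The estimators are described in Section \ref{sec:est}, and their guarantees are stated in Section \ref{sec:up}. Section \ref{sec:proofs} contains the proofs.

\section{Definitions}\label{sec:def}
Let $\HH=L^2([0,1])^D$, with $\ip{\g,\h}=\sum_d\int g_dh_d$. The covariance operator $\Gamma\h=\E[\ip{\Z,\h}\Z]$ has eigenvalues $\mu_1\ge\mu_2\ge\dots$ and first unit eigenfunction $\f$. We write
\[
\cS=\{d:f_d\ne0\},\qquad \h^\perp=\h-\ip{\h,\f}\f,\qquad \dist(\g,\h)=\min_\pm\|\g\pm\h\|.
\]

\begin{definition}
A design is \emph{fixed} if all its triples are chosen, possibly at random, independently of the subjects and errors. It is \emph{sequential} if each triple may also depend on the earlier measurements. Triples may be repeated. A design and an estimator $\widehat\f$ are \emph{$\varepsilon$-accurate} on a class of laws if $\mathbb P(\dist(\widehat\f,\f)\le\varepsilon)\ge9/10$ for every law of the class.
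\end{definition}

\begin{definition}
A \emph{score} $S$ is a prescribed linear combination of finitely many measurements of one subject. Its \emph{profile} is the function $\uu\in\HH$ given by $u_d(t)=\E[SZ_d(t)]$. The score is \emph{$\beta$-good} if
\[
\E S^2\le4,\qquad |\ip{\uu,\f}|\ge\Delta/2,\qquad \|\uu^\perp\|\le\beta|\ip{\uu,\f}|,
\]
where $\Delta$ is the bound on the eigengap in Definition \ref{def:class}.
\end{definition}

\paragraph{Notations:} We fix $\alpha\in(0,1]$, $\Delta\in(0,1)$, $\sigma>0$ and an integer $r\ge1$. The positive constants $c,C,\varepsilon_0$ depend only on these. The other parameters are free, subject to
\[
2\le s\le D/2,\qquad 1\le B\le D,\qquad 0\le L\le1,\qquad 0<\varepsilon\le\varepsilon_0 .
\]
We put $\ell=\lceil C_0\log(D/\varepsilon)\rceil$, where $C_0$ is chosen last and large enough. The symbol $\Ot$ hides a factor $\ell^C$. Polynomial time means $(D/\varepsilon)^C$ operations, with spectral decompositions treated as exact. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For random variables, $\|\cdot\|_k$ is the $L^k$ norm.

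\section{Definition of the class for the functional curve $\Z$}\label{sec:class}
Cut $\{1,\dots,D\}$ into consecutive \emph{blocks} of size $B$, the last one being possibly shorter.

\begin{definition}\label{def:class}
The class $\mathcal P=\mathcal P(D,s,L,B)$ consists of the laws of centered Gaussian processes with the following properties.
\begin{enumerate}
\item[(i)] $\E(Z_d(t)-Z_d(t'))^2\le L|t-t'|^{2\alpha}$ for all $d,t,t'$.
\item[(ii)] $\mu_1\le1$, $\mu_1-\mu_2\ge\Delta$ and $|\cS|\le s$.
\item[(iii)] $\Z(t)=\sum_{k=1}^r\xi_k\g_k(t)+\mathbf U(t)$. The $\g_k$ are deterministic and vanish outside a common set of at most $s$ curves. The $\xi_k$ are independent standard Gaussian variables, independent of $\mathbf U$, and the blocks of $\mathbf U$ are independent.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (iii) is void for $B=D$. For $B=1$ it is a sparse factor model with unknown and possibly unequal residual covariances. Condition (i) follows from the regularity condition of \cite{Bel}, in which a maximum over $d$ is taken inside the expectation. Our lower bounds use only processes that satisfy this stronger condition. For $L=0$ the curves are constant and we recover ordinary sparse PCA.
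\end{remark}

Comparing $Z_d(t)$ with $\int Z_d$ gives $\|Z_d(t)\|_2\le\sqrt{\mu_1}+\sqrt L\le2$. By Cauchy--Schwarz, the profile of a score with $\E S^2\le4$ therefore satisfies
\begin{equation}\label{profile}
\|\uu\|\le2,\qquad |u_d(t)|\le4,\qquad |u_d(t)-u_d(t')|\le2\sqrt L\,|t-t'|^\alpha .
\end{equation}

\section{Lower bounds}\label{sec:low}
The first bound places no limit on computation. Recall the quantities defined in \eqref{xm}.

\begin{theorem}\label{thm:low}
Every $\varepsilon$-accurate procedure on $\mathcal P$ has
\[
N\ge c\,\frac{Dx+sxm}{\log(D/\varepsilon)}.
\]
If its design is fixed, then $N\ge c\,Dxm/\log(D/\varepsilon)$.
\end{theorem}
See Subsection \ref{pf:low} for the proof. The second bound concerns polynomials in the measurements.

\begin{theorem}\label{thm:ld}
Let $B\ge s$ and $1\le R\le s$. Consider any fixed design with $N\le D\kappa/R^3$. There are two priors $\pi_0,\pi_1$ on centered Gaussian laws with constant paths such that the following holds.
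\begin{enumerate}
\item[(a)] With probability at least $1-\mathrm e^{-s/2}$, a law drawn from $\pi_1$ belongs to $\mathcal P$ and has $\mu_1=1$. With at least the same probability, a law drawn from $\pi_0$ has $\mu_1\le1-\Delta$.
\item[(b)] With probability at least $1-1/R$ over the design, every polynomial $\varphi(Y_1,\dots,Y_N)$ of degree at most $cR^{1/3}$ satisfies
\[
|\E_1\varphi-\E_0\varphi|\le CR^{-1/4}\sqrt{\Var_0\varphi}.
\]
\end{enumerate}
Here $\E_j$ and $\Var_j$ are conditional on the design and average over $\pi_j$ and the data. The coefficients of $\varphi$ may depend on the design.
\end{theorem}
See Subsection \ref{pf:ld} for the proof.

\begin{remark}\label{rem:ld}
An $\varepsilon$-accurate estimator with $\varepsilon\le\Delta/4$ distinguishes the two priors. Indeed, project $\widehat\f$ on the unit ball and set $w_d=\int\widehat f_d$. On the events in (a), the variance of $\sum_dw_dZ_d(0)$ for a new subject is at most $1-\Delta$ under $\pi_0$. Under $\pi_1$ it is at least $(1-\varepsilon)^2\ge1-\Delta/2$ when the estimator succeeds. So $CD$ more measurements, planned in advance, give a test whose two error probabilities sum to at most $1/5$ for large $s$.

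Now take for $R$ a large power of $\log D$. Theorem \ref{thm:ld} then says that polynomials of polylogarithmic degree cannot even weakly separate the priors below the budget $D\kappa$, up to logarithms. If $B<s$ or $s<R$, this budget is already required by Theorem \ref{thm:low}, up to logarithms. This is what we mean by \emph{necessary in the low-degree model}. It is standard evidence of hardness \cite{KWB,MVW}, and is not a proof against all polynomial-time algorithms.
\end{remark}

\section{Definition of the estimators of the first eigenfunction}\label{sec:est}
A pilot experiment produces a $\frac12$-good score, which is then refined. Every batch of measurements uses new subjects.

\paragraph{Staggered times.}
Put $p=\ell^2$, $\eta=\Delta/100$ and $(D',s',B')=(Dp,sp,Bp)$. Draw independent uniform times $t_{d,j}$, for $d\le D$ and $j\le p$. They differ from curve to curve and are shared by all subjects of the pilot. Given these times, let $X\in\mathbb R^{D'}$ be the vector of measurements of one subject at the sites $(d,t_{d,j})$, divided by $\sqrt p$. Let $\Sigma$ be its covariance matrix. The coordinates of $X$ inherit blocks of size at most $B'$. Below, $\widehat\Sigma$ denotes the empirical second moment matrix of a batch.

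The pilot score is $S=w^TX$, where the unit vector $w$ is given by one of three methods.

\paragraph{Exhaustive pilot.}
Observe $s'\ell^2$ copies of $X$. Maximize $w^T\widehat\Sigma w$ over $s'$-sparse unit vectors.

\paragraph{Semidefinite pilot.}
Observe $s'^2\ell^2$ copies of $X$. As in \cite{dAs}, maximize $\tr(\widehat\Sigma Q)$, to within $\eta$, over
\[
Q\succeq0,\qquad \tr Q=1,\qquad \textstyle\sum_{a,b}|Q_{ab}|\le s'.
\]
In an orthonormal eigenbasis of the solution, choose the vector $w$ with the largest empirical variance on $\ell^2$ new copies.

\paragraph{Nested pilot.}
Let $J=\lceil\log_2(s'\ell^4)\rceil$. For $0\le j\le J$ set
\[
q_j=2^{-j},\qquad n_j=s'\ell^{18}/q_j,\qquad \theta_j=\ell/\sqrt{n_j}.
\]
Give each coordinate an independent uniform label in $[0,1]$, and let $T_j$ be the set of coordinates with label at most $q_j$. At level $j$, observe two batches of $n_j$ copies of $X_{T_j}$. Call their empirical matrices $\widehat\Sigma$ and $\check\Sigma$.

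A \emph{split} divides the coordinates into two sides according to one binary digit of the index of their block. There are at most $\ell$ splits, and any two distinct blocks are separated by one of them. For each split, start from $A_{J+1}=\emptyset$ and build $A_J,\dots,A_0$ as follows. Given $b\in T_j$, let $A_+$ be the part of $A_{j+1}$ on the side of $b$, and $A_-$ the rest of $A_{j+1}$. Let $\Pi$ project on the $r$ leading left singular vectors of $\widehat\Sigma_{A_-,A_+}$ (all of them if there are fewer, and $\Pi=0$ if the matrix is empty). Put $b$ in $A_j$ if it passes at least one of two tests:
\begin{enumerate}
\item[(T1)] $|\widehat\Sigma_{ab}|>\theta_j$ for some $a\in T_j$ on the other side;
\item[(T2)] $\|\Pi\check\Sigma_{A_-,b}\|>\theta_j$.
\end{enumerate}
Let $A$ be the union of the sets $A_0$ over all splits. Finally observe $(s'+B')\ell^2$ copies of $X$. In their empirical matrix, keep the entries that lie in a diagonal block or in $A\times A$, and set the others to zero. Call the result $\widetilde\Sigma$, and let $w$ be its top eigenvector.

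\paragraph{Refinement.}
This stage is a thresholded power iteration in the spirit of \cite{Ma,YZ}. Let $M=\lceil\ell^{3/\alpha}m\rceil$, and let $\bar t_1,\dots,\bar t_M$ be the midpoints of the regular partition of $[0,1]$.

Let $S$ be the current score and $\uu$ its profile. To \emph{estimate $\uu$ to precision $a$} at a list of sites $(d,t)$, recruit $\lceil\ell^2/a^2\rceil$ subjects. On each of them evaluate $S$ and take one further measurement at each site. At each site, average the products of $S$ with that measurement.

Start with $\beta=1/2$ and the pilot score. One round, with $\delta=\beta/(\ell\sqrt s)$, has four steps.
\begin{enumerate}
\item \emph{Screening.} Let $a_j=2^{j/2}\delta/\ell$ for $0\le j\le J'$, where $J'$ is the first index with $a_{J'}\ge2$. For each $j$, draw $2^j\ell$ independent uniform times on each curve and estimate $\uu$ there to precision $a_j$. Flag a curve if one of its estimates at some level $j$ exceeds $2a_j$ in modulus. This allocation over scales is Levin's work investment strategy; see \cite{Gol}.
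\item \emph{Histograms.} Estimate $\uu$ to precision $\delta/2$ at the midpoints of the flagged curves. Let $\widehat u_d$ be the histogram with these values, and $\widehat u_d=0$ if $d$ is not flagged.
\item \emph{Thresholding.} Put $\widetilde u_d=(1-2\delta/\|\widehat u_d\|)_+\widehat u_d$ and $\h=\widetilde\uu/\|\widetilde\uu\|$. If $\beta\le\varepsilon/2$, return $\widehat\f=\h$.
\item \emph{New score.} Replace $S$ by $M^{-1}\sum_{d:h_d\neq0}\sum_{i\le M}h_d(\bar t_i)Y_d(\bar t_i)$, where $Y_d(t)$ denotes a measurement at $(d,t)$. Replace $\beta$ by $(1-\Delta/2)\beta$.
\end{enumerate}
This is the sequential version. In the fixed version there is no screening and all curves are flagged. In addition, the measurements needed for the score of step 4 are taken on all $D$ curves, whether or not they are used. The design then does not depend on the data.

\section{Upper bound for histograms}\label{sec:up}
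\begin{theorem}\label{thm:up}
With the exhaustive pilot, the fixed and sequential versions are $\varepsilon$-accurate on $\mathcal P$ with, respectively,
\[
N=\Ot(Dxm)\qquad\text{and}\qquad N=\Ot(Dx+sxm).
\]
With the nested pilot if $B\le s^2$, and the semidefinite pilot otherwise, they run in polynomial time and are $\varepsilon$-accurate with, respectively,
\[
N=\Ot(Dxm+D\kappa)\qquad\text{and}\qquad N=\Ot(Dx+sxm+D\kappa).
\]
The sequential designs use $O(\log(1/\varepsilon))$ stages.
\end{theorem}
See Subsection \ref{pf:up} for the proof. Comparing the three theorems gives the following.

\begin{corollary}
Up to powers of $\log(D/\varepsilon)$:
\begin{enumerate}
\item[(a)] For every $B$, the smallest budget is $Dxm$ for fixed designs and $Dx+sxm$ for sequential designs.
\item[(b)] If $B\le s$, both budgets are attained in polynomial time.
\item[(c)] Let $B=D\ge s^2$ and $L=1$, and let $\varepsilon$ be a small constant. If $\alpha\le1/2$, the optimal fixed budget $Ds^{1+1/(2\alpha)}$ is attained in polynomial time. If $\alpha>1/2$, the larger budget $Ds^2$ is sufficient in polynomial time, and necessary for every fixed design in the low-degree model.
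\item[(d)] For ordinary sparse PCA ($L=0$), $D(s/\varepsilon^2+\min(B,s^2))$ entries are sufficient in polynomial time, and necessary for every fixed design in the low-degree model.
\end{enumerate}
\end{corollary}

\begin{remark}
Let $L=1$ and solve (a) for the error. Up to logarithms, and in the range where they are small, the optimal squared errors are
\[
s\Big(\frac DN\Big)^{\frac{2\alpha}{2\alpha+1}}\quad\text{(fixed)},\qquad\qquad
\frac{sD}N+s\Big(\frac sN\Big)^{\frac{2\alpha}{2\alpha+1}}\quad\text{(sequential)}.
\]
When $D\ge sm$, the sequential budget is that of vector data.
\end{remark}

\begin{remark}
Let $L=1$, $D\ge s^2$ and $\varepsilon$ a small constant. A common grid needs $p\gtrsim s^{1/(2\alpha)}$ by \cite{Bel}. Applied to constant curves, \cite{DKWB} gives low-degree evidence that it also needs $n\gtrsim s^2$, up to logarithms, even for $B=1$. At the Brownian regularity $\alpha=1/2$ this amounts to $Ds^3$ measurements. Our fixed design uses $\Ot(Ds^2)$ for any covariance, and our sequential design uses $\Ot(Ds+s^3)$ for $B=1$, both in polynomial time. This does not contradict the known hardness results: the nested pilot recruits more than $s^2$ subjects, and measures most of them on few curves.
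\end{remark}

\begin{remark}
The procedures use the parameters of the class, including the blocks when $1<B<D$. We have not optimized the powers of $\ell$. Whether sequential designs can avoid the term $D\kappa$ in polynomial time is open; it matters only when this term dominates $Dx+sxm$.
\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:low}}\label{pf:low}
We use Assouad's method \cite{Tsy} with a product prior, as is done for adaptive sensing in \cite{ACD}. Put $k=s-1$ and $h^2=C_1\varepsilon^2/k$, with $C_1=1920/\Delta$. Take $\varepsilon_0$ so small that $C_1\varepsilon^2\le1-\Delta$. Let $\mathbf a\in\HH$ equal $1$ on one curve, the anchor, and $0$ elsewhere.

Consider functions $\psi_{j,w}\in\HH$, for $j\le K$ and $1\le w\le W$. Assume that they are bounded by $h$, vanish on the anchor, are nonzero on disjoint sets of sites, and satisfy
\[
C_1\varepsilon^2/12\le K\|\psi_{j,w}\|^2\le C_1\varepsilon^2 .
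\]
Set $\psi_{j,0}=0$ and $\g_\omega=\sqrt\Delta\,\mathbf a+\sum_j\psi_{j,\omega_j}$ for $\omega\in\{0,\dots,W\}^K$. Assume also that each $\g_\omega$ has at most $s$ nonzero components, each $\alpha$-H\"older with constant $\sqrt L$. Since $\Delta\le\|\g_\omega\|^2\le1$, the law of $\Z=\xi\g_\omega$, with $\xi$ standard Gaussian, belongs to $\mathcal P$.

\begin{lemma}\label{lem:ass}
Consider an $\varepsilon$-accurate procedure. Put $N'=N$ or, for a fixed design, let $N'$ be the expected number of measurements at sites where some $\psi_{j,w}$ is nonzero. Then $N'\log(2N)\ge cKWx$.
\end{lemma}

\begin{proof}
Let $\f_\omega=\g_\omega/\|\g_\omega\|$. We have $\g_\omega=\sqrt\Delta\,\f_\omega/\ip{\f_\omega,\mathbf a}$, $\ip{\f_\omega,\mathbf a}\ge\sqrt\Delta$ and $\ip{\f_\omega,\f_{\omega'}}\ge0$. Hence
\[
\|\g_\omega-\g_{\omega'}\|\le2\Delta^{-1/2}\dist(\f_\omega,\f_{\omega'}).
\]
Let $\widehat\omega$ minimize $\dist(\widehat\f,\f_{\widehat\omega})$. When the procedure succeeds, $\|\g_{\widehat\omega}-\g_\omega\|^2\le16\varepsilon^2/\Delta$, so at most a tenth of the coordinates of $\widehat\omega$ are wrong. The expected fraction of wrong coordinates is thus at most $1/5$.

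Draw the $\omega_j$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,W\}$. Number the subjects in the order of their first use, which leaves the law of the data unchanged. With probability at least $9/10$ we have $\max_{i\le N}\xi_i^2\le C\log(2N)$. Condition on such values of the $\xi_i$.

Let $P_{j,w}$ be the law of the data given $\omega_j=w$, and let $N_{j,w}$ count the measurements at sites where $\psi_{j,w}\ne0$. By convexity and the chain rule,
\[
\mathrm{KL}(P_{j,0},P_{j,w})\le Ch^2\log(2N)\,\E[N_{j,w}\mid\omega_j=0]\le2Ch^2\log(2N)\,\E N_{j,w}.
\]
Moreover $\sum_{j,w}\E N_{j,w}\le N'$, and
\[
\mathbb P(\widehat\omega_j\neq\omega_j)\ge\frac1{2W}\sum_{w=1}^W\big[P_{j,0}(\widehat\omega_j\ne0)+P_{j,w}(\widehat\omega_j=0)\big]\ge\frac1{2W}\sum_{w=1}^W\big[1-\mathrm{TV}(P_{j,0},P_{j,w})\big].
\]
Average over $j$ and apply the inequalities of Pinsker and Jensen. This gives
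\[
\frac15\ge\frac9{20}\Big(1-\sqrt{Ch^2N'\log(2N)/(KW)}\Big).
\]
The claim follows because $h^2\le2C_1/x$.
\end{proof}

First take $K=k$ and $W=\lfloor(D-1)/k\rfloor$, and let each $\psi_{j,w}$ be the constant $h$ on a curve of its own. Lemma \ref{lem:ass} gives $N\log(2N)\ge cDx$.

Next let $M_0=\lfloor(L/h^2)^{1/(2\alpha)}\rfloor$. If $M_0=0$, then $m\le C$ and the first bound is enough. Otherwise $M_0\ge cm$. Choose $k$ curves and cut each into $M_0$ equal intervals. On each interval place a tent of slope $hM_0$ and height $h/2$, whose squared norm is $h^2/(12M_0)$. Any sum of these tents has increments at most
\[
h\min(1,M_0|t-t'|)\le hM_0^\alpha|t-t'|^\alpha\le\sqrt L\,|t-t'|^\alpha .
\]
Lemma \ref{lem:ass}, with $K=kM_0$ and $W=1$, gives $N'\log(2N)\ge ckxm$. For a sequential design, $N'=N$. For a fixed design, choose the $k$ curves with the smallest expected numbers of measurements, so that $N'\le kN/D$.

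Finally, either $N\ge Dxm$ and there is nothing to prove, or $\log(2N)\le C\log(D/\varepsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:ld}}\label{pf:ld}
\subsubsection{The two priors}
Let $b$ be the largest multiple of $s$ not exceeding $\min(B,s^2/R)$. Then $b\ge s$ and $b\ge\kappa/(2R)$. There are at least $\lfloor D/B\rfloor\lfloor B/b\rfloor\ge D/(4b)$ disjoint sets of $b$ curves, each inside one block. One of them receives at most $4bN/D\le8b^2/R^2$ measurements in expectation. Call these curves $1,\dots,b$, and set all other curves to zero. With probability at least $1-1/R$, the $b$ curves receive at most $8b^2/R$ measurements. Fix such a realization of the design.

Draw three independent objects:
\begin{itemize}
\item a $b\times b$ matrix $W$ with independent standard Gaussian entries;
\item a uniform vector $u\in\{\pm b^{-1/2}\}^b$;
\item a vector $v\in\mathbb R^b$ with one nonzero entry in each of $s$ fixed groups of size $b/s$, the positions being independent and uniform, and the values $\pm s^{-1/2}$ having independent uniform signs.
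\end{itemize}
With $\vartheta=3/\sqrt{1-\Delta}$, define
\[
F=W\ \text{ under }\pi_0,\qquad F=(I-vv^T)W(I-uu^T)+\vartheta\sqrt b\,vu^T\ \text{ under }\pi_1 .
\]
Let $\Z_i(t)=F\chi_i/(\vartheta\sqrt b)$, where the $\chi_i$ are independent standard Gaussian vectors of $\mathbb R^b$.

The event $\|W\|\le3\sqrt b$ has probability at least $1-\mathrm e^{-b/2}$. On it, the covariance under $\pi_0$ has norm at most $1-\Delta$. Under $\pi_1$ the covariance is $vv^T$ plus a positive semidefinite matrix of norm at most $1-\Delta$ that annihilates $v$. Condition (iii) holds with $\mathbf U=\Z$. This proves (a).

\subsubsection{Reduction to a projected Gaussian matrix}
Condition on all the $\chi_i$ and all the errors. Let $P_d$ be the orthogonal projection on the span of the $\chi_i$ for which curve $d$ of subject $i$ is measured. Its rank $\nu_d$ satisfies
\begin{equation}\label{ranks}
\nu_d\le b,\qquad \textstyle\sum_d\nu_d\le8b^2/R.
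\end{equation}
Let $P$ be the orthogonal projection on the space of matrices that applies $P_d$ to row $d$. The measurements are affine functions of $PF$. It is enough to prove (b) conditionally, for polynomials in $PF$. Indeed, we can then average and use $\E\sqrt{\Var_0(\varphi\mid\chi,e)}\le\sqrt{\Var_0\varphi}$.

Under $\pi_0$, $PF$ is a standard Gaussian vector in the range of $P$. Under $\pi_1$, given $(u,v)$, the matrix $F$ is Gaussian with mean $\vartheta\sqrt b\,vu^T$ and covariance
\[
(I-vv^T)\otimes(I-uu^T)=I-\big[vv^T\otimes(I-uu^T)+I\otimes uu^T\big].
\]
The bracket is the covariance of $vz^T+z'u^T$, where $z\sim\mathcal N(0,I-uu^T)$ and $z'\sim\mathcal N(0,I)$ are independent given $(u,v)$. We represent this missing variance by an imaginary shift:
\[
\zeta=P\big(\vartheta\sqrt b\,vu^T+\mathrm i\,vz^T+\mathrm i\,z'u^T\big).
\]
For every real $t$ in the range of $P$,
\[
\E_1\exp\big(\ip{t,PF}-\|t\|_F^2/2\big)=\E\exp\ip{t,\zeta},
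\]
where the scalar product is extended bilinearly. Use an orthonormal basis of the range of $P$, and let $H_{\mathbf j}$ be the monic Hermite polynomial with multi-index $\mathbf j$. Comparing coefficients gives $\E_1H_{\mathbf j}(PF)=\E\zeta^{\mathbf j}$. Expand $\varphi$ in these polynomials, as in \cite{KWB}. If $\varphi$ has degree at most $K$, Cauchy--Schwarz and the multinomial formula give
\begin{equation}\label{herm}
(\E_1\varphi-\E_0\varphi)^2\le\Var_0\varphi\sum_{1\le|\mathbf j|\le K}\frac{(\E\zeta^{\mathbf j})^2}{\mathbf j!}
=\Var_0\varphi\sum_{k=1}^K\frac{\E\ip{\zeta,\widetilde\zeta}^k}{k!},
\end{equation}
where $\widetilde\zeta$ is an independent copy of $\zeta$.

\subsubsection{Moments of the overlap}
The variable $\ip{\zeta,\widetilde\zeta}$ is a sum of nine terms. Up to a factor of modulus at most $\vartheta^2$, each has the form
\[
w^T\Xi\widetilde w,\qquad \Xi=\sum_dy_d\widetilde y_dP_d .
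\]
Here $(y,w)$ is one of $(v,\sqrt b\,u)$, $(v,z)$ and $(z'/\sqrt b,\sqrt b\,u)$, and likewise for $(\widetilde y,\widetilde w)$. Within each term the four vectors are independent. The coordinates of $y$ have independent uniform signs given their moduli. Also $\E\exp\ip{t,w}\le\exp(\|t\|^2/2)$ for all $t$, and the same holds for $\widetilde w$.

Let $k\ge2$. Apply the sub-Gaussian moment bound successively to $w$, to $\widetilde w$ and to the signs of $y$, using Minkowski's inequality in $L^{k/2}$ for the sums of squares. Since $\|P_d\|_F^2=\nu_d$, we obtain
\[
\|w^T\Xi\widetilde w\|_k\le Ck\,\big\|\|\Xi\|_F\big\|_k\le Ck^{3/2}\|V\|_{k/2}^{1/2},\qquad V=\sum_dy_d^2\widetilde y_d^{\,2}\nu_d .
\]
We claim that $\|V\|_k\le Ck^2/R$. We use the following observation. If $V'$ is a sum of independent variables in $[0,1/R]$ and $\E V'\le8/R$, then $\E\mathrm e^{RV'}\le\mathrm e^{16}$, so $\|V'\|_k\le Ck/R$.
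\begin{itemize}
\item Let $y=v$ and $\widetilde y=\widetilde v$. The $s$ groups contribute independent terms bounded by $b/s^2\le1/R$. By \eqref{ranks}, $\E V=\sum_d\nu_d/b^2\le8/R$. The observation applies to $V$.
\item Let $y=v$ and let $\widetilde y$ be Gaussian, or conversely. Minkowski's inequality given $v$ yields $\|V\|_k\le Ck\|V'\|_k$, with $V'=\sum_dv_d^2\nu_d/b$. The groups contribute to $V'$ independent terms bounded by $1/s\le1/R$, and $\E V'\le8/R$.
\item If both vectors are Gaussian, Minkowski's inequality gives $\|V\|_k\le Ck^2\sum_d\nu_d/b^2$.
\end{itemize}
This proves the claim. Hence $\|\ip{\zeta,\widetilde\zeta}\|_k\le Ck^{5/2}R^{-1/2}$ for all $k\ge1$. Since $k!\ge(k/\mathrm e)^k$, the last sum in \eqref{herm} is at most $\sum_{k\le K}(Ck^{3/2}R^{-1/2})^k$. For $K\le cR^{1/3}$ every base is at most $1/2$, so the sum is at most $\sum_kCk^{3/2}R^{-1/2}2^{1-k}\le CR^{-1/2}$. This proves (b). \qed

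\subsection{Proof of Theorem \ref{thm:up}}\label{pf:up}
Besides the scalar Chernoff bound, we use two standard inequalities.
\begin{enumerate}
\item[(F1)] For $n\ge k+y$ copies of a centered Gaussian vector of $\mathbb R^k$ with covariance $\Sigma$, we have $\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{(k+y)/n}$ with probability at least $1-2\mathrm e^{-y}$ \cite[Theorem 4.6.1]{Ver}.
\item[(F2)] Let $Q$ be a finite sum of independent positive semidefinite operators of rank at most one and norm at most $K$ on a separable Hilbert space. If $\|\E Q\|\le1$ and $0<t\le1$, then
\[
\mathbb P(\|Q-\E Q\|>t)\le C(1+\tr\E Q)\exp(-ct^2/K).
\]
\end{enumerate}
Inequality (F2) is the intrinsic Bernstein inequality \cite[Theorem 7.7.1]{Tro}, the variance being dominated by $K\,\E Q$. It passes to Hilbert spaces by compression to finite-dimensional subspaces.

We say that an event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(D\ell/\varepsilon)^C\mathrm e^{-\ell}$. This property is preserved by intersections of $(D\ell/\varepsilon)^C$ events, and the bound is below $1/100$ for $C_0$ large. Each batch is analysed conditionally on everything that precedes it.

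\begin{lemma}\label{lem:stag}
W.h.p. over the staggered times, $\|\Sigma\|\le2$ and:
\begin{enumerate}
\item[(a)] some $s'$-sparse unit vector $v$ has $v^T\Sigma v\ge\mu_1+\sigma^2/p-\eta$;
\item[(b)] for every unit vector $w$ with $w^T\Sigma w\ge\mu_1+\sigma^2/p-10\eta$, the score $w^TX$ is $\frac12$-good.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:nest}
If $\|\Sigma\|\le2$, the nested pilot satisfies $\|\widetilde\Sigma-\Sigma\|\le4\eta$ w.h.p.
\end{lemma}

\begin{lemma}\label{lem:round}
Suppose that a round starts from a $\beta$-good score, with $\varepsilon/4\le\beta\le1/2$. Then w.h.p. $\dist(\h,\f)\le2\beta$, the function $\h$ has at most $5s\ell^2$ nonzero components, and the new score is $(1-\Delta/2)\beta$-good. In the sequential version, at most $s\ell^7$ curves are flagged w.h.p.
\end{lemma}

These lemmas are proved in the next three subsections. Assume the conclusion of Lemma \ref{lem:stag}. We check that each pilot finds, w.h.p., a vector with $w^T\Sigma w\ge v^T\Sigma v-9\eta$, and hence a $\frac12$-good score.
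\begin{itemize}
\item For the exhaustive pilot, use (F1) with $y=s'\ell$ and a union bound over supports. The error on every $s'\times s'$ principal submatrix has norm at most $\eta$, so the loss is at most $2\eta$. The cost is $\Ot(Ds)$.
\item For the semidefinite pilot, (F1) gives $\max_{a,b}|\widehat\Sigma_{ab}-\Sigma_{ab}|\le\eta/s'$. Since $vv^T$ is feasible, the solution satisfies $\tr(\Sigma Q)\ge v^T\Sigma v-3\eta$. This trace is a weighted average of the variances along the eigenvectors of $Q$. The final selection loses at most $2\eta$ more. The cost is $\Ot(Ds^2)$.
\item For the nested pilot, the loss is at most $8\eta$ by Lemma \ref{lem:nest}. Each level costs $2n_jq_jD'=2s'\ell^{18}D'$ in expectation. By Markov's inequality, the whole pilot costs $\Ot(D(s+B))$ with probability at least $99/100$.
\end{itemize}
Apply Lemma \ref{lem:round} in each of the $O(\log(1/\varepsilon))$ rounds. The last round has $\beta\le\varepsilon/2$, so $\dist(\widehat\f,\f)\le\varepsilon$.

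It remains to count the measurements of the refinement. A round recruits $\Ot(s/\beta^2)$ subjects. In the first round $\beta=1/2$ and the score uses $D'$ measurements, which costs $\Ot(Ds)$. Later scores use $\Ot(sm)$ measurements, which costs $\Ot(sxm)$. The histograms also cost $\Ot(sxm)$. Level $j$ of the screening takes $D2^j\ell\lceil\ell^2/a_j^2\rceil=\Ot(Dx)$ further measurements. The sequential total is therefore $\Ot(Dx+sxm)$. In the fixed version each subject is measured $\Ot(Dm)$ times, and the total is $\Ot(Dxm)$.

We stop the procedure if it exceeds the stated budget. The overall failure probability is below $1/10$. Only the exhaustive pilot takes more than polynomial time. \qed

\subsection{Proof of Lemma \ref{lem:stag}}
We compare the continuous and the sampled process in the space of random variables. Let $\mathcal G$ be the closed linear span in $L^2(\mathbb P)$ of the $Z_d(t)$. Define $\cJ:\mathcal G\to\HH$ and $\cA:\mathcal G\to\mathbb R^{D'}$ by
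\[
(\cJ y)_d(t)=\E[yZ_d(t)],\qquad (\cA y)_{d,j}=p^{-1/2}\E[yZ_d(t_{d,j})].
\]
Then $\cJ^*\h=\ip{\Z,\h}$, $\Gamma=\cJ\cJ^*$ and $\Sigma=\cA\cA^*+(\sigma^2/p)I$. On $\mathcal G$ we have
\[
G:=\cJ^*\cJ=\sum_d\int_0^1Z_d(t)\otimes Z_d(t)\,dt,\qquad
\cA^*\cA=\frac1p\sum_{d,j}Z_d(t_{d,j})\otimes Z_d(t_{d,j}).
\]
Because the times are independent across curves, the second sum has $Dp$ independent terms, each of norm at most $4/p$. Its mean is $G$, with $\|G\|\le1$ and $\tr G\le4D$. By (F2), w.h.p.
\begin{equation}\label{latent}
\|\cA^*\cA-G\|\le\eta .
\end{equation}
In particular $\|\Sigma\|\le2$. The operator $G$ has the same nonzero eigenvalues as $\Gamma$. Its top unit eigenvector is $\xi=\cJ^*\f/\sqrt{\mu_1}$, and $\cJ\xi=\sqrt{\mu_1}\,\f$.

The components of $\cJ\xi$ are continuous, so they vanish identically outside $\cS$. Hence $v=\cA\xi/\|\cA\xi\|$ is $s'$-sparse. Also
\[
\|\cA^*v\|^2\ge\ip{\cA^*v,\xi}^2=\|\cA\xi\|^2\ge\mu_1-\eta,
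\]
which proves (a).

For (b), let $y=\cA^*w$. This is the noise-free part of $w^TX$, so the profile is $\uu=\cJ y$. By assumption $\|y\|^2\ge\mu_1-10\eta\ge0.9\Delta$. Moreover $\|\cA y\|\ge\ip{w,\cA y}=\|y\|^2$. Put $y_0=y-\ip{y,\xi}\xi$. By \eqref{latent},
\[
\mu_1\|y\|^2-\Delta\|y_0\|^2\ge\ip{y,Gy}\ge\|y\|^4-\eta\|y\|^2\ge(\mu_1-11\eta)\|y\|^2 .
\]
Thus $\|y_0\|^2\le0.11\|y\|^2$. It follows that
\[
|\ip{\uu,\f}|=\sqrt{\mu_1}\,|\ip{y,\xi}|\ge\Delta/2,\qquad
\|\uu^\perp\|\le\sqrt{\mu_1}\,\|y_0\|\le\tfrac12|\ip{\uu,\f}| .
\]
Finally $\E(w^TX)^2\le2$. \qed

\subsection{Proof of Lemma \ref{lem:nest}}
By condition (iii), $\Sigma=\Phi\Phi^T+\Psi$, where $\Psi\succeq0$ is block diagonal. The matrix $\Phi$ has rows $\gamma_a\in\mathbb R^r$, at most $s'$ of which are nonzero, and $\|\Phi\|^2\le2$. For $a,b$ in different blocks, $\Sigma_{ab}=\ip{\gamma_a,\gamma_b}$.

By (F1) in dimensions at most $r+1$, w.h.p. every statistic in (T1) and (T2) is within $\theta_j$ of the value obtained by replacing $\widehat\Sigma_{ab}$, or $\check\Sigma_{A_-,b}$, by the corresponding part of $\Sigma$. Here we use that $\check\Sigma$ is independent of $A_{j+1}$ and $\Pi$, given the labels. Consequently a coordinate with $\gamma_b=0$ is never selected, and a coordinate is selected whenever one of these true values exceeds $2\theta_j$. We shall show that
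\begin{equation}\label{missed}
\sum\ip{\gamma_a,\gamma_b}^2\le C/\ell\le\eta^2,
\end{equation}
where the sum is over the pairs in different blocks that are not in $A\times A$.

Set
\[
\tau=\ell^{-4},\qquad \Lambda=\ell^5,\qquad \rho=\tau^2/s'.
\]
Rows with $\|\gamma_a\|^2\le2^{-J}\le\tau/s'$ contribute at most $4\tau$ to \eqref{missed}. Sort the other rows into classes $\{a:\lambda<\|\gamma_a\|^2\le2\lambda\}$, with scales $\lambda\in\{1,\frac12,\dots,2^{-J}\}$. Every scale is at least $\tau/(2s')$. Fix a split and one class on each side. There are at most $\ell^3$ such choices. It is therefore enough to show that the pairs between these two classes contribute at most $C\tau$.

\subsubsection{Pruning}
This step is part of the analysis only, and is a form of the outlier removal of \cite{DV}. For a coordinate $b$ in one of the two sets, let $I_+$ be its own set and $I_-$ the other one. Let $\lambda_\pm$ be their scales and $P_\pm=\sum_{a\in I_\pm}\gamma_a\gamma_a^T$. Remove coordinates one at a time, updating $P_\pm$, until every remaining $b$ satisfies
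\begin{equation}\label{core}
\gamma_b^TP_-\gamma_b\ge\tau\lambda_+,\qquad \gamma_b^T(P_++\rho I)^{-1}\gamma_b\le\Lambda\lambda_+ .
\end{equation}
Removing $b$ discards pairs of total weight $\gamma_b^TP_-\gamma_b\le4\lambda_+$. Since $|I_+|\le2r/\lambda_+$, the removals due to the first condition discard at most $2r\tau$ on each side. A removal due to the second condition multiplies $\det(P_++\rho I)$ by at most $\exp(-\Lambda\lambda_+)$. This determinant never increases and stays in $[\rho^r,3^r]$. These removals therefore discard at most $4r\log(3/\rho)/\Lambda\le C\tau$ on each side.

It remains to show that w.h.p. all the remaining coordinates belong to $A_0$. The pruned sets do not depend on the labels or on the batches.

\subsubsection{The starting level}
Let $\lambda=\max(\lambda_+,\lambda_-)$. Let $j_*$ be the largest $j$ with $q_j\ge\Lambda\lambda\ell^2$, and $j_*=0$ if there is none. Since $q_J\le\lambda$, we have $q_{j_*}\le2\Lambda\lambda\ell^2$.

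Write $P_\pm^{(j)}=\sum_{a\in I_\pm\cap T_j}\gamma_a\gamma_a^T$. Apply (F2) to $q_j^{-1}P_\pm^{(j)}$ conjugated by $(P_\pm+\rho I)^{-1/2}$. By \eqref{core}, for $1\le j\le j_*$ the summands have norm at most $\ell^{-2}$. For $j=0$ there is no randomness. So w.h.p., for all $j\le j_*$,
\begin{equation}\label{sample}
P_\pm^{(j)}\succeq\frac{q_j}2(P_\pm-\rho I),\qquad \lambda_\pm|I_\pm\cap T_j|\le\tr P_\pm^{(j)}\le Cq_j .
\end{equation}
With \eqref{core} and $\rho\le\tau/4$, this gives for every remaining $b$
\begin{equation}\label{signal}
\sum_{a\in I_-\cap T_j}\ip{\gamma_a,\gamma_b}^2\ge q_j\tau\lambda_+/4 .
\end{equation}
By \eqref{sample} and \eqref{signal}, some $a\in I_-\cap T_{j_*}$ has
\[
\Sigma_{ab}^2\ge c\tau\lambda_+\lambda_-\ge\frac{c\lambda}{s'\ell^8},\qquad\text{whereas}\qquad\theta_{j_*}^2\le\frac{2\lambda}{s'\ell^9}.
\]
Thus every remaining coordinate in $T_{j_*}$ passes (T1) at level $j_*$.

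\subsubsection{From one level to the next}
Let $j<j_*$, and suppose that $A_{j+1}$ contains all the remaining coordinates in $T_{j+1}$. Put $q=q_{j+1}$, so that $s'q\ge s'\Lambda\lambda\ell^2\ge\ell^3/2$. Only nonzero rows are selected, so Chernoff's bound gives $|A_{j+1}|\le2s'q$ w.h.p. Take a remaining $b\in T_j$. By (F1), w.h.p.
\[
\delta_j^2:=\|\widehat\Sigma_{A_-,A_+}-\Phi_{A_-}\Phi_{A_+}^T\|^2\le Cs'q/n_j\le Cq^2\ell^{-18}.
\]
Let $E=(I-\Pi)\Phi_{A_-}$. The matrix $\Phi_{A_-}\Phi_{A_+}^T$ has rank at most $r$, so $\|(I-\Pi)\widehat\Sigma_{A_-,A_+}\|\le\delta_j$. Hence $\|E\Phi_{A_+}^T\|\le2\delta_j$. Since $A_+\supseteq I_+\cap T_{j+1}$, it follows that $\|EP_+^{(j+1)}E^T\|\le4\delta_j^2$.

By \eqref{sample}, $P_++\rho I\preceq(2/q)P_+^{(j+1)}+2\rho I$. Using \eqref{core}, $\|E\|^2\le2$ and $\Lambda\rho=\ell^{-3}/s'\le2q\ell^{-6}$, we get
\[
\|E\gamma_b\|^2\le\Lambda\lambda_+\|E(P_++\rho I)E^T\|\le\Lambda\lambda_+\big(8\delta_j^2/q+4\rho\big)\le Cq\lambda_+\ell^{-6}.
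\]
On the other hand, $A_-\supseteq I_-\cap T_{j+1}$, so \eqref{signal} gives $\|\Phi_{A_-}\gamma_b\|^2\ge q\lambda_+\ell^{-4}/4$. Therefore
\[
\|\Pi\Sigma_{A_-,b}\|^2=\|\Phi_{A_-}\gamma_b\|^2-\|E\gamma_b\|^2\ge\frac{q\lambda_+}{8\ell^4}\ge\frac q{16s'\ell^8}>\frac{8q}{s'\ell^{16}}=4\theta_j^2 .
\]
So $b$ passes (T2). Since $T_0$ contains all coordinates, the induction proves \eqref{missed}.

\subsubsection{End of the proof of Lemma \ref{lem:nest}}
Let $\mathcal E$ be the error of the empirical matrix of the last batch. As $|A|\le s'$, (F1) shows that w.h.p. $\mathcal E_{A,A}$ and all diagonal blocks of $\mathcal E$ have norm at most $\eta$. The retained part of $\mathcal E$ is its block diagonal part, plus $\mathcal E_{A,A}$, minus the block diagonal part of $\mathcal E_{A,A}$. Its norm is at most $3\eta$. By \eqref{missed}, the discarded part of $\Sigma$ has Frobenius norm at most $\eta$. \qed

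\subsection{Proof of Lemma \ref{lem:round}}
The score and a further measurement form a Gaussian pair with bounded covariance. By (F1), w.h.p. every estimate made to precision $a$ has error at most $a$. By goodness and \eqref{profile},
\begin{equation}\label{off}
\sum_{d\notin\cS}\|u_d\|^2\le\|\uu^\perp\|^2\le4\beta^2=4s\ell^2\delta^2 .
\end{equation}

\emph{Screening.} A set of measure larger than $2^{-j}$ contains one of $2^j\ell$ uniform times with probability at least $1-\mathrm e^{-\ell}$. So w.h.p., for every unflagged $d$ and every $j$, the set $\{|u_d|>3a_j\}$ has measure at most $2^{-j}$. Since $|u_d|\le4\le3a_{J'}$ and $J'\le\ell$, such a curve satisfies
\[
\|u_d\|^2\le9a_0^2+\sum_{j<J'}9a_{j+1}^22^{-j}=9(1+2J')\delta^2/\ell^2\le\delta^2 .
\]
Conversely, a flagged curve has $|u_d(t)|>a_j$ at one of its times of some level $j$. These events are independent across curves. By Markov's inequality and \eqref{off}, the expected number of curves outside $\cS$ for which this happens is at most
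\[
\sum_{j\le J'}2^j\ell\cdot\frac{4s\ell^2\delta^2}{a_j^2}\le Cs\ell^6 .
\]
Chernoff's bound shows that w.h.p. at most $s\ell^7$ curves are flagged.

\emph{Thresholding.} The choice of $M$ and the bound $\beta\ge\varepsilon/4$ give $\sqrt LM^{-\alpha}\le\delta/\ell$. With \eqref{profile}, this implies $\|\widehat u_d-u_d\|\le\delta$ for flagged curves. We have just seen that the same holds for the others. Hence, for all $d$,
\[
\|\widetilde u_d-u_d\|\le3\delta,\qquad\|\widetilde u_d\|\le(\|u_d\|-\delta)_+ .
\]
By the second inequality and \eqref{off}, $\h$ has at most $s+4s\ell^2\le5s\ell^2$ nonzero components. Use the first inequality on $\cS$ and the second outside $\cS$. Since $\delta\sqrt s=\beta/\ell$,
\[
|\ip{\widetilde\uu-\uu,\f}|\le3\beta/\ell,\qquad\|\widetilde\uu^\perp\|\le\|\uu^\perp\|+3\beta/\ell .
\]
As $|\ip{\uu,\f}|\ge\Delta/2$, we conclude that
\begin{equation}\label{angle}
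\|\h^\perp\|\le(1+C/\ell)\,\beta\,|\ip{\h,\f}| .
\end{equation}
In particular $\dist(\h,\f)\le2\beta$ and $|\ip{\h,\f}|\ge4/5$.

\emph{The new score.} Let $y$ be its noise-free part. Since $\h$ is a histogram, condition (i) and Cauchy--Schwarz give
\[
\|y-\ip{\Z,\h}\|_2\le\sqrt LM^{-\alpha}\sum_d\int|h_d|\le\frac\delta\ell\sqrt{5s\ell^2}\le\frac{3\beta}\ell .
\]
The noise has variance $\sigma^2/M\le1$, so the new score has second moment at most $4$. Its profile $\uu'=\cJ y$ satisfies $\|\uu'-\Gamma\h\|\le3\beta/\ell$, because $\|\cJ\|\le1$. Thus
\[
|\ip{\uu',\f}|\ge\mu_1|\ip{\h,\f}|-3\beta/\ell\ge\Delta/2,\qquad\|\uu'^\perp\|\le\mu_2\|\h^\perp\|+3\beta/\ell .
\]
By \eqref{angle} and $\mu_2/\mu_1\le1-\Delta$, the ratio $\|\uu'^\perp\|/|\ip{\uu',\f}|$ is at most $(1-\Delta+C/\ell)\beta\le(1-\Delta/2)\beta$. \qed

\end{document}
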